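# How many measurements make the posterior of a quantum state Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements on $n$ individual copies of a $d$-level system define, together with the flat (Hilbert–Schmidt) prior, a posterior distribution of density matrices. We ask how fast $n$ must grow as $d\to\infty$ for this distribution to become Gaussian in total variation. We show that every measurement record, adaptive or not, needs $n\gg d^3$. If at most $(2-\theta)d$ observables are used, with $\theta>0$ fixed, then $n\gg d^4$ is necessary. This includes mutually unbiased bases.

For states of bounded condition number, $2d-1$ fixed observables ($2d+1$ for odd $d$) give a Gaussian posterior as soon as $n\gg d^3$. Hence the exponent $3$ and the factor $2$ are both sharp. For an arbitrary invertible state $\tau$, $n\gg d^2\|\tau^{-1}\|$ suffices if the observables are built on an approximate eigenbasis. For this strategy we also determine when the shape of the Gaussian stops depending on the data, which requires $n\gg d^4$.

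## 1. Introduction

This paper is concerned with the Gaussian approximation in quantum state determination. We are given $n$ copies of an invertible state $\tau$ on a Hilbert space of dimension $d$, and each copy is measured separately. With the flat prior, the outcomes define a posterior distribution on the set of states. For fixed $d$, a fixed informationally complete strategy and $n\to\infty$, this distribution becomes Gaussian. How many measurements does that take in large dimension, and does the answer depend on the observables?

Embacher and Narnhofer [1] compare strategies by means of a "typical" Gaussian. Its inverse covariance $\mathcal M$ is the Fisher information, and the actual posterior is treated as a translate of it. They study the mutually unbiased observables of Wootters and Fields [2], and a second strategy built from matrix units. At the end of their paper they estimate heuristically that the approximation needs $n\gg d^2\|\tau^{-1}\|\ge d^3$. Taken literally, the two relations they combine, $n\sim(d/\epsilon)^2$ and $\epsilon\|\tau^{-1}\|\ll1$, give $n\gg d^4$ instead. We shall see that both exponents have a precise meaning.

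Gaussian likelihoods also underlie the credible regions discussed by Oh, Teo and Jeong [3]. One obstacle to the approximation is the boundary of the set of states. Knips et al. [4] used the semicircle law to estimate when linear inversion yields a positive matrix, and Scholten and Blume-Kohout [5] studied the effect of the boundary on the maximum of the likelihood. We shall find that staying away from the boundary is not enough.

In statistics, the question belongs to the Bernstein–von Mises theorem with a growing number $p$ of parameters. Here $p=d^2-1$. Spokoiny's theorem [6] requires $n\gg p^3$. Kasprzak, Giordano and Broderick [7] and Katsevich [8] reduced this to $n\gg p^2$, up to model dependent factors. Katsevich [9] also showed that $n\gg p^2$ is necessary for the Laplace approximation in a logistic and in a multinomial model. For quantum states, this is the scale $d^4$.

We prove the following for the flat prior and $d\to\infty$. The lower bounds hold for every single record and against all Gaussians, whatever their centre and covariance.

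- A Gaussian posterior with centre $\rho_0$ requires $n\ge(1-o(1))\,d^2\|\rho_0^{-1}\|$ (Theorem 1) and $n\gg d^3$ (Theorem 2).
- With at most $(2-\theta)d$ observables, $\theta>0$ fixed, it requires $n\gg d^4$ (Theorem 3).
- A version of the matrix unit strategy, with $2d-1$ observables for even $d$ and $2d+1$ for odd $d$, needs only $n\gg d^2\|\tau^{-1}\|$ (Theorem 4). Here $\tau$ must lie within a constant factor of its diagonal in the basis used. For states of bounded condition number every basis qualifies, and the threshold is $d^3\approx p^{3/2}$.
- For that strategy, in the same regime, the posterior is asymptotically a translate of the typical Gaussian if and only if $n\gg d\sum_{I<J}(\tau_{II}+\tau_{JJ})^{-1}$ (Theorem 5). This quantity is at least of order $d^4$.

## 2. Records and Gaussians

Let $\mathcal S$ be the set of density matrices on $\mathbb C^d$. A *record* is a list $\Lambda=(E_1,\dots,E_n)$ of non-zero positive operators, the effects of the observed outcomes. For ideal measurements these are spectral projections. The posterior has the Lebesgue density

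$$p_\Lambda(\rho)\ \propto\ 1_{\mathcal S}(\rho)\prod_{j=1}^n\mathrm{Tr}(\rho E_j).\tag{2.1}$$

This formula also holds when measurements are chosen in the light of earlier outcomes. A *Gaussian* is a non-degenerate Gaussian measure on the hermitean operators of trace one.

We put $\langle A,B\rangle=\mathrm{Tr}(AB)$. The symbol $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor. The trace of a linear map acting on matrices is written $\mathrm{tr}$. We write $a\gg b$ for $a/b\to\infty$.

**Standard facts**

*(F1)* The Hellinger distance, $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, satisfies $\mathrm{TV}^2\le h^2\le 2\,\mathrm{TV}$ and $h^2\le\mathrm{KL}$. It is subadditive in the sense that $h^2$ of two product measures is at most the sum over the factors. For two Gaussians, let $r_i$ be the eigenvalues of one inverse covariance relative to the other. Then
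$$1-h^2/2\le\prod_i\big(2\sqrt{r_i}/(1+r_i)\big)^{1/2},$$
with equality for equal centres. So $h\to0$ forces $\sum(r_i-1)^2\to0$, and for equal centres $h^2\le2\sum(\sqrt{r_i}-1)^2$.

*(F2)* Marginals of log-concave functions are log-concave. A real random variable with a log-concave density is at least its mean with probability at least $1/e$ [10].

*(F3)* A random variable $Z\ge0$ obeys the Paley–Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$. A polynomial $F$ of degree $r$ in a standard Gaussian vector obeys $\mathbb EF^4\le9^r(\mathbb EF^2)^2$, and its Hermite expansion gives $\mathbb EF^2=\sum_k|\mathbb E\nabla^kF|^2/k!$ [11].

*(F4)* (Nazarov's inequality [12].) Let $x_1,\dots,x_n$ be centred and jointly Gaussian, with variances at least $\sigma^2$. Then $\mathbb P(a<\max_j x_j\le a+t)\le(t/\sigma)(\sqrt{2\ln n}+2)$.

*(F5)* (Logarithmic Sobolev inequality [13].) If $\pi\propto e^{\ell}$ on a ball and $-\nabla^2\ell\ge a>0$ there, then $\mathrm{KL}(\mu\|\pi)\le\frac1{2a}\int|\nabla\ln(d\mu/d\pi)|^2d\mu$.

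*(F6)* Consider a hermitean $d\times d$ matrix with zero diagonal. Suppose the real and imaginary parts of the entries above the diagonal are independent, centred and subgaussian with variance proxy $a^2$. Then its expected norm is at most $Ca\sqrt d$ [14].

**First consequences of a Gaussian posterior**

From here to the end of Section 5 we consider a sequence $d\to\infty$ of records $\Lambda$ and of Gaussians $\gamma$, with centres $\rho_0$, such that

$$\delta=\mathrm{TV}(p_\Lambda,\gamma)\to0.\tag{2.2}$$

All statements are meant for large $d$. Since $\gamma(\mathcal S)\ge1-\delta>1/2$, the centre $\rho_0$ is an invertible state. Put

$$X=\rho_0^{-1/2}\rho\,\rho_0^{-1/2}-\mathbf 1,\qquad P_j=\frac{\rho_0^{1/2}E_j\,\rho_0^{1/2}}{\mathrm{Tr}(\rho_0E_j)}.$$

The $P_j$ are density matrices, so $|P_j|\le1$. Up to a constant, the log-likelihood is $\ell(X)=\sum_j\ln(1+\langle P_j,X\rangle)$.

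Under $\gamma$, $X$ is a centred Gaussian vector in $\mathcal T=\{X:\langle\rho_0,X\rangle=0\}$. Let $\Sigma$ be its covariance and $Q(X)=\langle X,\Sigma^{-1}X\rangle$. Positivity of $\rho$ means $X\ge-\mathbf 1$, so by symmetry

$$\gamma(\|X\|<1)\ge1-2\delta.\tag{2.3}$$

In particular $|X|^2\le d$ with probability tending to one. Since $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$, (F3) gives

$$\mathrm{tr}\,\Sigma\le2d.\tag{2.4}$$

Let $\gamma'$ be the law of $(1+t)X$ with $|t|\le2/d$, or the law of $X+W$ with $Q(W)\le1$. The integral $\int(d\gamma'/d\gamma)^2d\gamma$ equals $(1-(2t+t^2)^2)^{-(d^2-1)/2}$ in the first case and $e^{Q(W)}$ in the second. Both are bounded. Hence, for all events $A$,

$$\gamma'(A)\le C\gamma(A)^{1/2}.\tag{2.5}$$

Finally, $\int|dp_\Lambda/d\gamma-1|\,d\gamma=2\delta$. By Markov's inequality and (2.3), there are a number $c_*$ and a set $\mathcal G$ with $\gamma(\mathcal G)\to1$ such that

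$$\|X\|<1\quad\text{and}\quad|\ell(X)+\tfrac12Q(X)-c_*|\le2\sqrt\delta\qquad(X\in\mathcal G).\tag{2.6}$$

## 3. The smallest eigenvalue

Let $\lambda$ be the smallest eigenvalue of $\rho_0$, with unit eigenvector $e$. We bound $n\lambda$ from below. The argument is a Cramér–Rao inequality for the posterior, in the spirit of the information bound of Gill and Massar [15].

Put $N=n+d^2$. Let $\rho$ have the law $p_\Lambda$, and let $r$ be an independent Gamma variable of shape $N$ and scale $1$. The likelihood is homogeneous of degree $n$. Therefore $\omega=r\rho$ has, on the cone of positive operators, a log-concave density proportional to $e^{-\mathrm{Tr}\,\omega}\prod_j\mathrm{Tr}(\omega E_j)$.

With respect to $\mathbb Ce\oplus e^\perp$ we write

$$\omega=\begin{pmatrix}s+|y|^2&y^\dagger\omega'^{1/2}\\ \omega'^{1/2}y&\omega'\end{pmatrix},\qquad\omega'>0,\quad y\in\mathbb C^{d-1},\quad s>0.$$

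The Jacobian depends only on $\omega'$, and $s$ is the largest number with $\omega\ge s|e\rangle\langle e|$.

Fix $\omega'$. If $\langle e|E_j|e\rangle=0$, then $\mathrm{Tr}(\omega E_j)$ does not depend on $(y,s)$. Otherwise, completing the square shows that it is proportional to $W_j=|y-y_j|^2+s+c_j$, where $c_j\ge0$ by positivity. So the conditional density of $(y,s)$ is

$$f(y,s)\ \propto\ e^{-s-|y|^2}\prod_jW_j.$$

Let $k=2d-2$ be the real dimension of $y$. We have $\Delta_y\ln W_j\ge(2k-4)/W_j$ and $\partial_s\ln f=\sum_jW_j^{-1}-1$. Therefore

$$-\Delta_y\ln f\le4-(2k-4)\,\partial_s\ln f.\tag{3.1}$$

Let $\varphi$ be the marginal density of $s$, which is a polynomial times $e^{-s}$. Integration by parts gives

$$\mathbb E(-\partial_s\ln f)=\varphi(0),\qquad\mathbb E(-\Delta_y\ln f)=\mathbb E|\nabla_y\ln f|^2,\qquad\mathbb E(-y\cdot\nabla_y\ln f)=k.$$

We apply the Cauchy–Schwarz inequality to the last identity and use (3.1). Since $|y|^2\le\langle e|\omega|e\rangle$, the result is

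$$(d-1)^2\le N\,\mathbb E\langle e|\rho|e\rangle\,\big(1+(d-2)\varphi(0)\big).\tag{3.2}$$

It remains to estimate the two factors on the right by means of (2.2).

By (2.3), the Gaussian variable $\langle e|X|e\rangle$ has variance $o(1)$. Hence $\langle e|\rho|e\rangle/\lambda\to1$ in probability under $\gamma$, and so also under $p_\Lambda$. By (F2),
$$\mathbb E\langle e|\rho|e\rangle\le(1+o(1))\lambda.$$

Next apply (2.5) to $X/(1-1/d)$. It shows that $\rho\ge\rho_0/d$ with probability tending to one under $\gamma$, and so under $p_\Lambda$. Also $r\ge N/2$ with probability tending to one. Thus $\mathbb P(s\ge t_0)\to1$ for $t_0=N\lambda/(2d)$.

By (F2), the function $-\ln\mathbb P(s\ge t)$ is convex. At $t=0$ it vanishes and has slope $\varphi(0)$. Consequently

$$\varphi(0)\le-t_0^{-1}\ln\mathbb P(s\ge t_0)=o\big(d/(N\lambda)\big).$$

Now (3.2) becomes $(d-1)^2\le(1+o(1))N\lambda+o(d^2)$. Since $N\lambda\le n\lambda+d$, we have proved:

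**Theorem 1.** *Under (2.2), $\rho_0$ is an invertible state for large $d$, and*
$$n\ge(1-o(1))\,d^2\,\|\rho_0^{-1}\|.$$

If the centre is accurate in the sense that $\rho_0\le(1+o(1))\tau$, the same bound holds with $\tau$ in place of $\rho_0$.

## 4. Derivation of two moment conditions

Assume now that $n=O(d^4)$. We want to conclude from (2.6) that the cubic part of $\ell$ is small. A Taylor expansion is not directly available, because some of the $\langle P_j,X\rangle$ may be large. We therefore first freeze the few directions in which $\gamma$ is wide.

Let $V_1\subset\mathcal T$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $d^{-1/2}$. Let $V$ be its orthogonal complement in $\mathcal T$. By (2.4), $\dim V_1\le2d^{3/2}$, so $\dim V=(1-o(1))d^2$. We decompose orthogonally

$$P_j=Y_j+Z_j+t_j\rho_0,\qquad Y_j\in V,\quad Z_j\in V_1,\quad|t_j|\le|\rho_0|^{-1}\le\sqrt d.\tag{4.1}$$

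**A bound on the curvature**

Let $W\in\mathcal T$ with $Q(W)=1$. By (2.5) there is an $X$ such that $X$, $X+W$ and $X-W$ all lie in $\mathcal G$. Then (2.6) gives, uniformly in $W$,

$$1+o(1)=2\ell(X)-\ell(X+W)-\ell(X-W)=-\sum_j\ln\Big(1-\frac{\langle P_j,W\rangle^2}{(1+\langle P_j,X\rangle)^2}\Big).$$

The denominators are at most $4$. Hence

$$\sum_j\langle P_j,W\rangle^2\le5\,Q(W)\qquad(W\in\mathcal T).\tag{4.2}$$

Summing over an orthonormal eigenbasis of $\Sigma$ in $V_1$ gives $\sum_j|Z_j|^2\le10d^2$.

**Freezing the wide directions**

Write $X=X_1+\Sigma^{1/2}g$, where $X_1\in V_1$ and $g$ is an independent standard Gaussian vector in $V$. Put $w_j=1+\langle P_j,X_1\rangle$. Each of the following holds with probability tending to one.

1. $\|X_1\|<1$. Indeed, $X_1$ is the midpoint of $X_1\pm\Sigma^{1/2}g$, and both points obey (2.3).
2. $\min_jw_j\ge d^{-1/20}$. For the $w_j$ with standard deviation below $1/\ln d$, a union bound gives $w_j\ge1/2$. For the others we use item 1 and (F4), noting that $d^{-1/20}\ln d\,(\sqrt{2\ln n}+2)\to0$.
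3. $Q(X_1)\le d^{7/4}$, by Markov's inequality.
4. $\gamma(\mathcal G^c\,|\,X_1)\le\gamma(\mathcal G^c)^{1/2}$, again by Markov's inequality.

Fix an $X_1$ with these four properties. By (4.2) and item 3, at most $20d^{7/4}$ of the $w_j$ are below $1/2$. With item 2 this gives $\sum_jw_j^{-2}\le4n+O(d^2)$.

**Expansion in the remaining directions**

Put $u_j=\Sigma^{1/2}Y_j/w_j\in V$. Then $|u_j|\le d^{-1/4+1/20}=d^{-1/5}$, and
$$1+\langle P_j,X\rangle=w_j(1+\langle u_j,g\rangle).$$

Let $\psi$ be the Taylor polynomial of $\ln(1+x)$ of degree $24$. With probability tending to one, all $|\langle u_j,g\rangle|$ are at most $1/2$. Replacing the logarithms by $\psi$ then causes an error of at most $\sum_j|\langle u_j,g\rangle|^{25}$, whose mean is $O(nd^{-5})=o(1)$. By (2.6) and item 4, there are therefore constants $c$ such that

$$F(g)=\sum_j\psi(\langle u_j,g\rangle)+\tfrac12|g|^2-c$$

tends to zero in probability.

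Since $F$ has bounded degree, (F3) applied to $Z=F^2$ shows that $\mathbb EF^2\to0$. Hence $|\mathbb E\nabla^2F|\to0$ and $|\mathbb E\nabla^3F|\to0$. Uniformly in $j$,

$$\mathbb E\psi''(\langle u_j,g\rangle)=-1+o(1),\qquad\beta_j:=\tfrac12\mathbb E\psi'''(\langle u_j,g\rangle)=1+o(1).$$

We collect the result.

**Lemma 1.** *Assume (2.2) and $n=O(d^4)$. Then $\sum_j|Z_j|^2\le10d^2$. Moreover, there are numbers $w_j\in[d^{-1/20},2]$ with $\sum_jw_j^{-2}\le4n+O(d^2)$, and numbers $\beta_j\to1$ uniformly, such that the vectors $u_j=\Sigma^{1/2}Y_j/w_j$ satisfy $|u_j|\le d^{-1/5}$ and*

$$\Big\|\sum_ju_j\otimes u_j-\mathbf 1_V\Big\|\to0,\tag{4.3}$$

$$|T|\to0\quad\text{for}\quad T=\sum_j\beta_j\,u_j\otimes u_j\otimes u_j.\tag{4.4}$$

*Equal effects $E_j$ give equal vectors $u_j$.*

## 5. Lower bounds on the number of measurements

Condition (4.4) requires the cubes of the $u_j$ to cancel. We find two obstructions to this.

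**a.) Arbitrary records**

The first obstruction is the positivity of the effects. Suppose that $n=O(d^3)$ along a subsequence. Let $R$ be the restriction of $\Sigma^{-1/2}$ to $V$, so that $Ru_j=Y_j/w_j$. From (4.3), and from Jensen's inequality with (2.4), we obtain

$$\mathrm{tr}\,R^2\le2\sum_jw_j^{-2}=O(d^3),\qquad\mathrm{tr}\,R\ge\frac{(\dim V)^{3/2}}{(2d)^{1/2}}\ge\tfrac12d^{5/2}.\tag{5.1}$$

The elements of $V$ are matrices and can be multiplied. We test $T$ against the trilinear form

$$\Gamma(A,B,C)=\mathrm{Re}\,\mathrm{Tr}\big(A\,B\,R(C)\big).$$

An orthonormal basis $(B_a)$ of all hermitean matrices satisfies $\sum_aB_a^2=d\,\mathbf 1$. It follows that $\sum_{a,b}|\mathrm{Tr}(B_aB_bC)|^2=d\,|C|^2$. Hence $|\Gamma|^2\le d\,\mathrm{tr}\,R^2=O(d^4)$, and (4.4) gives

$$\sum_j\frac{\beta_j}{w_j}\,\mathrm{Tr}(u_j^2\,Y_j)=\langle\Gamma,T\rangle=o(d^2).\tag{5.2}$$

We may replace $Y_j$ by $P_j$ in (5.2). To see this, note that (4.3) implies $\sum_j|u_j|^2\le2d^2$ and
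$$\sum_j\mathrm{Tr}(u_j^2\rho_0)\le2\sum_a\mathrm{Tr}(B_a^2\rho_0)=2d.$$
So the terms $Z_j$ of (4.1) contribute at most
$$2d^{1/20}\,d^{-1/5}\Big(\sum_j|u_j|^2\Big)^{1/2}\Big(\sum_j|Z_j|^2\Big)^{1/2}=O(d^{37/20}),$$
and the terms $t_j\rho_0$ contribute $O(d^{31/20})$. Both are $o(d^2)$.

Since $P_j$ is a density matrix,
$$\mathrm{Tr}(u_j^2P_j)\ge\langle P_j,u_j\rangle^2=w_j^2\langle u_j,Ru_j\rangle^2.$$
The Cauchy–Schwarz inequality now yields

$$\sum_j\frac{\beta_j}{w_j}\,\mathrm{Tr}(u_j^2P_j)\ \ge\ \frac{\big(\sum_j\langle u_j,Ru_j\rangle\big)^2}{2\sum_jw_j^{-1}}.$$

By (4.3) and (5.1) the numerator is at least $d^5/5$. The denominator is $O(d^3)$. This contradicts (5.2), and we conclude:

**Theorem 2.** *Under (2.2), $n/d^3\to\infty$.*

**b.) Records with few different effects**

The second obstruction is a count of dimensions. It is a stable version of the fact that a spherical 3-design in $\mathbb R^p$ has at least $2p$ points [16].

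Let the record contain at most $(2-\theta)d^2$ different effects, and suppose that $n\le Kd^4$ along a subsequence. For a standard Gaussian vector $g\in V$ put

$$x_j=\langle u_j,g\rangle,\qquad T_g=\sum_j\beta_jx_j\,u_j\otimes u_j.$$

Then $\mathbb E|T_g|^2=|T|^2\to0$. For $\eta>0$, the bound on the Gaussian density of $x_j$ gives

$$\mathbb E\sum_{j:\,|x_j|\le\eta/d}|u_j|^2\ \le\ \frac\eta d\sum_j|u_j|\ \le\ \frac\eta d\sqrt{2nd^2}\ \le\ \eta\sqrt{2K}\,d^2.$$

Choose $\eta=\theta/(20\sqrt{2K})$. By Markov's inequality we can fix $g$, for each $d$, such that

$$|T_g|\to0,\qquad\sum_{j:\,|x_j|\le\eta/d}|u_j|^2\le\frac{\theta d^2}{10}.$$

After replacing $g$ by $-g$ if necessary, at most $(1-\theta/2)d^2$ different vectors $u_j$ have $x_j<0$. Let $\Pi$ project onto their orthogonal complement in $V$. Its rank is at least $(\theta/2-o(1))d^2$.

No negative term survives in $\mathrm{tr}(\Pi T_g)$. Using (4.3), we therefore find

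$$\mathrm{tr}(\Pi T_g)\ \ge\ \frac\eta{2d}\Big(\sum_j|\Pi u_j|^2-\frac{\theta d^2}{10}\Big)\ \ge\ \frac{\eta\theta d}8.$$

But $\mathrm{tr}(\Pi T_g)\le|\Pi|\,|T_g|=o(d)$, a contradiction. Since an observable has at most $d$ spectral projections, we obtain:

**Theorem 3.** *Assume (2.2) and fix $\theta>0$. If the records contain at most $(2-\theta)d^2$ different effects, then $n/d^4\to\infty$. This applies in particular to ideal measurements of at most $(2-\theta)d$ observables.*

**Comparing a.) and b.)**

Neither argument uses the true state or the rule by which measurements are chosen. Theorem 2 is equivalent to the following statement. For every $K$ there is a $c>0$ such that, in large dimension, each record of length at most $Kd^3$ has a posterior at distance at least $c$ from all Gaussians.

For $d+1$ mutually unbiased bases, or for a single generalized measurement with $d^2$ outcomes, Theorem 3 extends this to the length $Kd^4$.

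## 6. A strategy using matrix units

We now show that about $2d$ observables attain the scale of Theorems 1 and 2. We then examine whether the shape of the resulting Gaussian depends on the data.

**A general estimate**

We need a bound for products of affine functions. We use the logarithmic Sobolev method of [7, 8], keeping the cubic term separate.

Let finitely many weights $k_a>0$ and vectors $s_a\in\mathbb R^m$ satisfy

$$\sum_ak_as_a=0,\qquad\sum_ak_a\,s_a\otimes s_a=\mathbf 1,\qquad|s_a|\le\sigma.\tag{6.1}$$

Put $x_a=\langle s_a,g\rangle$ and $\ell(g)=\sum_ak_a\ln(1+x_a)$. Let $\pi\propto e^\ell$ on the set where all $x_a>-1$. By (6.1), $|\sum_ak_az_as_a|^2\le\sum_ak_az_a^2$ for all real $z_a$. In particular

$$t:=\sup_{|g|=1}\Big|\sum_ak_ax_a^2s_a\Big|\le\sigma.$$

On the ball $B=\{|g|\le1/(2\sigma)\}$ we have $|x_a|\le1/2$. There, $-|g|^2\le\ell\le-|g|^2/4$ and $-\nabla^2\ell\ge4/9$. Outside $B$, concavity gives $\ell\le-|g|/(8\sigma)$.

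If $\sigma^2m$ is below a small absolute constant, it follows that $\int_Be^\ell\ge1/2$ and

$$\int_{B^c}e^\ell\le e^{-1/(32\sigma^2)}\int e^{-|g|/(16\sigma)}dg\le e^{-1/(32\sigma^2)}(C\sigma\sqrt m)^m\le C\sigma^4.$$

The same bounds hold for $e^{-|g|^2/2}$. So conditioning either measure on $B$ changes it by $O(\sigma^2)$ in Hellinger distance. On $B$,

$$|\nabla\ell+g|=\Big|\sum_ak_a\Big(x_a^2-\frac{x_a^3}{1+x_a}\Big)s_a\Big|\le t|g|^2+2\sigma^2|g|^3.$$

Applying (F5) to the conditioned measures, with the conditioned Gaussian as $\mu$, we obtain:

**Lemma 2.** *Assume (6.1) and $\sigma^2m\le c_0$. Then the squared Hellinger distance between $\pi$ and the standard Gaussian is at most $C(t^2m^2+\sigma^4m^3)$. Here $c_0$ and $C$ are absolute constants.*

**The observables**

Fix an orthonormal basis $e_1,\dots,e_d$. Put $d'=d-1$ for even $d$, and $d'=d$ for odd $d$. Divide the pairs $I<J$ into $d'$ matchings, as in a round robin tournament. For odd $d$, each index is left unmatched exactly once.

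To each matching and each $\zeta\in\{1,i\}$ we assign a non-degenerate observable. Its eigenvectors are $(e_I\pm\zeta e_J)/\sqrt2$ for the matched pairs, together with the unmatched basis vector if there is one. Each of these $2d'$ observables is measured $\nu$ times. One further non-degenerate observable, with eigenvectors $e_I$, is measured $2d'\nu$ times. Thus $n=4d'\nu$.

This is Strategy 2 of [1], with two phases in place of the phase average. Measurements of this kind are also used in [17].

Let $D$ be the diagonal part of $\tau$, with entries $\lambda_I=\tau_{II}$. We assume

$$\kappa^{-1}D\le\tau\le\kappa D\tag{6.2}$$

and define

$$\epsilon^2=d^2\|\tau^{-1}\|/n.$$

Condition (6.2) holds in each of the following cases:

- in an eigenbasis of $\tau$, with $\kappa=1$;
- in an eigenbasis of any operator within a factor $2$ of $\tau$, with $\kappa=4$;
- in every basis, with $\kappa$ equal to the condition number $\|\tau\|\,\|\tau^{-1}\|$.

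From now on, constants depend only on $\kappa$. We may assume that $\epsilon$ is smaller than such a constant, since the bounds we aim at are trivial otherwise.

**Coordinates and counts**

Let $b$ run over the $d(d-1)$ triples $(I,J,\zeta)$ with $I<J$. We use the affine coordinates $q_I=\rho_{II}$ and $y_b=2\,\mathrm{Re}(\zeta\rho_{IJ})$. We also put $q_b=q_I+q_J$ and $x_b=y_b/q_b$. The two outcomes belonging to $b$ have probabilities $q_b(1\pm x_b)/2$.

Write $\lambda_b$ and $\xi_b$ for the values of $q_b$ and $x_b$ at $\tau$. The matrix $\tilde\tau=D^{-1/2}\tau D^{-1/2}$ has unit diagonal, and $\lambda_b^2\ge4\lambda_I\lambda_J$. So (6.2) implies

$$1-|\xi_b|\ge\kappa^{-1},\qquad\sum_J|\tilde\tau_{IJ}|^2\le\kappa,\qquad\sum_b\xi_b^2\le\kappa d.\tag{6.3}$$

Let $k_I$ count the outcome $e_I$, and let $k_b^\pm$ count the two outcomes of $b$. Put $k_b=k_b^++k_b^-$ and $\hat x_b=(k_b^+-k_b^-)/k_b$. All counts are binomial, and their means obey

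$$\bar k_I\ge\frac{n\lambda_I}2\ge\frac{d^2}{2\epsilon^2},\qquad\bar k_b=\nu\lambda_b\ge\frac d{2\epsilon^2}.\tag{6.4}$$

Given all $k_I$ and $k_b$, the $\hat x_b$ are independent. Each is an average of $k_b$ independent signs of mean $\xi_b$.

Let $\tilde p$ be the likelihood normalized on the set $\{q_I>0,\ |x_b|<1\}$. Then $p_\Lambda$ is $\tilde p$ conditioned on $\mathcal S$. In the coordinates $(q,x)$, the measure $\tilde p$ is the product of

$$\pi_0(q)\propto\prod_Iq_I^{k_I}\prod_bq_b^{k_b+1}\qquad\text{and}\qquad\pi_b(x_b)\propto(1+x_b)^{k_b^+}(1-x_b)^{k_b^-},$$

where $\pi_0$ lives on the simplex.

Suppose all counts are positive. Let $\hat q$ be the maximum of $\pi_0$, and let $H$ be the Hessian of $-\ln\pi_0$ there, on the hyperplane $\sum q_I=1$. We define $\gamma_\Lambda$ as the law of

$$q\sim N(\hat q,H^{-1}),\qquad y_b=q_b\hat x_b+\hat q_b\sqrt{v_b}\,g_b,\qquad v_b=\frac{1-\hat x_b^2}{k_b},\tag{6.5}$$

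with independent standard normal $g_b$. Since $y$ is linear in $(q,g)$, this is a Gaussian. If some count vanishes, $\gamma_\Lambda$ is an arbitrary fixed Gaussian.

**Location of the maximum**

Put $\alpha_I=q_I/\lambda_I-1$ and $\alpha_b=q_b/\lambda_b-1$. The number $\alpha_b$ is a convex combination of $\alpha_I$ and $\alpha_J$. We write $|\alpha|^2=\sum_I\alpha_I^2$. Define

$$G_I=k_I-\bar k_I+\sum_{b\ni I}\frac{\lambda_I}{\lambda_b}(k_b+1-\bar k_b),\qquad G^2=\sum_IG_I^2/\bar k_I.$$

The counts in $G_I$ come from different observables and are independent. So $\mathbb EG_I^2\le n\lambda_I+4d^2$, and $\mathbb EG^2\le10d$.

We shall work on two events.

- $\mathcal E_0$ is the event that all $k_I$ and $k_b$ are within a factor $2$ of their means, and that $12\epsilon G/d\le1/4$.
- $\mathcal E\subset\mathcal E_0$ requires in addition that all $k_b^\pm$ are within a factor $2$ of their means.

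By (6.3), (6.4) and the inequalities of Chernoff and Markov,
$$\mathbb P(\mathcal E^c)\le Cd^2e^{-cd/\epsilon^2}+C\epsilon^2\le C\epsilon^2.$$
On $\mathcal E$ we have $1-|\hat x_b|\ge1/(4\kappa)$. We bound expectations of non-negative quantities over $\mathcal E$ by those over $\mathcal E_0$. The latter event depends only on the $k_I$ and $k_b$, so it preserves the conditional independence of the $\hat x_b$.

On the simplex, $\sum_I\bar k_I\alpha_I+\sum_b\bar k_b\alpha_b=n\sum_I\lambda_I\alpha_I=0$. Put $r^2=\sum_I\bar k_I\alpha_I^2$. On $\mathcal E_0$, for $|\alpha|\le1/2$, it follows that

$$\ln\frac{\pi_0(q)}{\pi_0(\lambda)}\le\sum_IG_I\alpha_I-\frac14\sum_Ik_I\alpha_I^2\le Gr-\frac{r^2}8.$$

By (6.4), $|\alpha|\le\sqrt2\,\epsilon r/d$. So this estimate applies on the ellipsoids with $r$ slightly above $8G$, and it is negative there. By concavity the maximum lies inside them. Its coordinates $\hat\alpha$ therefore satisfy

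$$|\hat\alpha|\le\frac{12\epsilon G}d\le\frac14\quad\text{on }\mathcal E_0,\qquad\mathbb E\big(1_{\mathcal E_0}|\hat\alpha|^2\big)\le\frac{C\epsilon^2}d.\tag{6.6}$$

**Comparison with the Gaussian**

We work on $\mathcal E$ and apply Lemma 2 to each factor of $\tilde p$.

For $\pi_b$, put $x_b=\hat x_b+\sqrt{v_b}\,g$. Then (6.1) holds with $m=1$ and $s_\pm=\pm\sqrt{v_b}/(1\pm\hat x_b)$. One finds $\sigma^2\le C/k_b$ and $t^2=4\hat x_b^2/(k_b(1-\hat x_b^2))$. The squared Hellinger error is thus at most $C(\hat x_b^2/k_b+k_b^{-2})$. By (6.3) and (6.4), the sum of these errors has mean at most

$$C\sum_b\Big(\frac{\xi_b^2}{\bar k_b}+\frac1{\bar k_b^2}\Big)\le C\epsilon^2.\tag{6.7}$$

This is where the doubled number of observables helps: the cubic terms of the two outcomes of $b$ nearly cancel.

For $\pi_0$, the Hessian on a tangent vector $z$, with $z_b=z_I+z_J$, is

$$H(z)=\sum_I\frac{k_I}{\hat q_I^2}z_I^2+\sum_b\frac{k_b+1}{\hat q_b^2}z_b^2.\tag{6.8}$$

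Hence $(z_I/\hat q_I)^2\le H(z)/k_I$. Moreover, $z_b/\hat q_b$ is a convex combination of $z_I/\hat q_I$ and $z_J/\hat q_J$. In coordinates orthonormal for $H$, (6.1) therefore holds with $m=d-1$ and $\sigma^2=4\epsilon^2/d^2$. The squared error is again at most $C\epsilon^2$.

Under the product of these Gaussians, $y_b=q_b\hat x_b+q_b\sqrt{v_b}\,g_b$. This differs from (6.5) only in the conditional variances given $q$. By (F1), the squared Hellinger distance between the two laws is at most the mean of $2\sum_b(q_b/\hat q_b-1)^2$, which is at most $2d^2\sigma^2=8\epsilon^2$. Altogether,

$$\mathbb E\,\mathrm{TV}(\tilde p,\gamma_\Lambda)\le C\epsilon.\tag{6.9}$$

**Positivity**

Let $\rho$ be drawn from (6.5), and put $\Delta=D^{-1/2}(\rho-\tau)D^{-1/2}$. By (6.6) and the value of $\sigma$, we have $\mathbb E(1_{\mathcal E_0}|\alpha|^2)\le C\epsilon^2$. The off-diagonal coordinates of $\rho-\tau$ are

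$$y_b-\lambda_b\xi_b=\alpha_b\lambda_b\xi_b+q_b(\hat x_b-\xi_b)+\hat q_b\sqrt{v_b}\,g_b.$$

The first term and the diagonal contribute the entries $\alpha_b\tilde\tau_{IJ}$ and $\alpha_I$ to $\Delta$. By (6.3), this matrix has Hilbert–Schmidt norm at most $\sqrt{2\kappa}\,|\alpha|$.

For the second term we condition on the $k_I$, the $k_b$ and $q$. For the third we also condition on $\hat x$. In both cases we obtain independent centred subgaussian entries, with variance proxy at most

$$C(1+|\alpha|)^2\,\frac{\lambda_b^2}{\bar k_b\lambda_I\lambda_J}\le C(1+|\alpha|)^2\,\frac{\epsilon^2}d.$$

Hence (F6) gives $\mathbb E(1_{\mathcal E}\|\Delta\|)\le C\epsilon$.

By (6.2), $\|\tau^{-1/2}\rho\,\tau^{-1/2}-\mathbf 1\|\le\kappa\|\Delta\|$. Markov's inequality then gives $\mathbb E\,\gamma_\Lambda(\mathcal S^c)\le C\epsilon$, and Jensen's inequality bounds the error of the centre. Finally,
$$\mathrm{TV}(p_\Lambda,\tilde p)=\tilde p(\mathcal S^c)\le\gamma_\Lambda(\mathcal S^c)+\mathrm{TV}(\tilde p,\gamma_\Lambda).$$
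Together with (6.9) this proves:

**Theorem 4.** *Let $d\ge2$, and let $\tau$ be an invertible state satisfying (6.2). Let $\Lambda$ be produced from $\tau$ by the $2d'+1$ observables above. Then the Gaussian $\gamma_\Lambda$ of (6.5) and its centre $\rho_\Lambda$ satisfy*

$$\mathbb E\,\mathrm{TV}(p_\Lambda,\gamma_\Lambda)+\mathbb E\min\big\{1,\ \|\tau^{-1/2}\rho_\Lambda\tau^{-1/2}-\mathbf 1\|\big\}\ \le\ C_\kappa\sqrt{\frac{d^2\|\tau^{-1}\|}n}.$$

For states of bounded condition number, $\|\tau^{-1}\|=O(d)$ and no knowledge of the eigenbasis is needed. The condition $n\gg d^3$ is then sufficient for this strategy and, by Theorem 2, necessary for all strategies. It also follows that the factor $2$ in Theorem 3 cannot be increased.

For general $\tau$, Theorem 1 shows that no strategy with an accurate centre, in the sense stated there, improves on the order $d^2\|\tau^{-1}\|$.

**Dependence of the shape on the data**

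Let $d\to\infty$ with $\kappa$ fixed and $\epsilon\to0$. Put $\chi=\sum_b1/\bar k_b$. On a tangent vector $(z,y)$, the inverse covariance of $\gamma_\Lambda$ is

$$H(z)+\sum_b\Theta_b\,(y_b-\hat x_bz_b)^2,\qquad\Theta_b=\frac{k_b}{\hat q_b^2(1-\hat x_b^2)}.\tag{6.10}$$

The Fisher information $\mathcal M$ has the same form. Indeed, the two outcomes of $b$ contribute

$$\frac{\bar k_b}{\lambda_b^2}\Big(z_b^2+\frac{(y_b-\xi_bz_b)^2}{1-\xi_b^2}\Big).$$

So $\mathcal M$ arises from (6.8) and (6.10) on replacing $(k_I,k_b+1,k_b,\hat q,\hat x)$ by $(\bar k_I,\bar k_b,\bar k_b,\lambda,\xi)$. We denote the resulting quantities by $\bar H$ and $\bar\Theta_b$.

The conditional second and fourth moments of $\hat x_b-\xi_b$ are $O(k_b^{-1})$ and $O(k_b^{-2})$. With (6.6) and (6.7) this gives

$$\mathbb E\,1_{\mathcal E}\Big(\sum_I\hat\alpha_I^2+\sum_b\hat\alpha_b^2+\sum_b(\hat x_b^2-\xi_b^2)^2\Big)\le C\epsilon^2.\tag{6.11}$$

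*Suppose first that $\chi\to0$.* Let $\eta_a$ be the relative differences between the coefficients of $H$ and $\bar H$, and between $\Theta_b$ and $\bar\Theta_b$. Each count obeys $\mathbb E(k/\bar k-1)^2\le1/\bar k$. So (6.4) and (6.11) give
$$\mathbb E\,1_{\mathcal E}\sum_a\eta_a^2\le C(\epsilon^2+\chi).$$

We compare the two centred Gaussians in two steps.

1. Relative to $\bar H$, the form $H-\bar H$ is a compression of a diagonal matrix with entries among the $\eta_a$. By (F1), the marginals of $z$ have $h^2\le2\sum_a\eta_a^2$.
2. On $\mathcal E$, the conditional laws of $y$ given $z$ have
$$h^2\le C\sum_a\eta_a^2+C\sum_b\bar\Theta_b(\hat x_b-\xi_b)^2z_b^2.$$
Under $\bar H$, the variance of $z_b$ is at most $2\lambda_b^2\epsilon^2/d^2$. So the last sum has mean $O(\epsilon^2)$.

Thus $\gamma_\Lambda$ approaches the Gaussian with centre $\rho_\Lambda$ and inverse covariance $\mathcal M$.

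*Conversely, suppose that $p_\Lambda$ approaches a translate of some non-random distribution.* Take two independent records $\Lambda$ and $\Lambda'$. By Theorem 4, $\gamma_\Lambda$ approaches a translate of $\gamma_{\Lambda'}$.

The directions $y_b$ are mutually orthogonal for both forms (6.10). So (F1) gives $\sum_b(\Theta_b/\Theta_b'-1)^2\to0$ in probability. Taking logarithms and using (6.11), we get $\sum_b(\ln k_b-\ln k_b')^2\to0$. Consequently

$$Z=\sum_{b:\,\lambda_b\le1/2}\frac{(k_b-k_b')^2}{\bar k_b^2}\ \to\ 0\qquad\text{in probability}.$$

Each term of $Z$ has mean at least $1/\bar k_b$ and $L^2$ norm at most $C/\bar k_b$. Hence $\mathbb EZ^2\le C(\mathbb EZ)^2$, and (F3) forces $\mathbb EZ\to0$.

At most $4d$ indices have $\lambda_b>1/2$. By (6.4) they contribute at most $8\epsilon^2$ to $\chi$. Therefore $\chi\to0$. Since $\chi=(8d'/n)\sum_{I<J}(\lambda_I+\lambda_J)^{-1}$, the result is:

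**Theorem 5.** *In the setting of Theorem 4, let $d\to\infty$ with $\kappa$ fixed and $n\gg d^2\|\tau^{-1}\|$. The following are equivalent.*

*(i) The total variation distance from $p_\Lambda$ to the Gaussian with centre $\rho_\Lambda$ and inverse covariance $\mathcal M$ tends to zero in probability.*

*(ii) There are non-random distributions $p$ such that the distance from $p_\Lambda$ to the set of translates of $p$ tends to zero in probability.*

*(iii) $\displaystyle n\gg d\sum_{I<J}\frac1{\tau_{II}+\tau_{JJ}}$.*

By convexity, the right side of (iii) is at least $d^3(d-1)/4$. It is of order $d^4$ for states of bounded condition number.

**Remarks on the tracial state**

For $\tau=\mathbf 1/d$, a complete set of mutually unbiased bases, used equally often, gives the quadratic form $\frac{nd}{d+1}\mathrm{Tr}(\rho-\tau)^2$. By the formula for $\mathcal M$ above, the matrix unit strategy gives at least a quarter of this. Judged by $\mathcal M$, it thus loses only a constant factor.

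In the range $d^3\ll n\le Kd^4$, however, the two strategies behave differently. The matrix units give a Gaussian posterior, whose covariance must be computed from the observed counts. The unbiased bases give no Gaussian posterior for any record.

These statements concern the flat prior and the joint distribution of all $d^2-1$ parameters. Marginals of low dimension may become Gaussian earlier. We have not determined whether some other strategy gives a Gaussian of data-independent shape with $n=o(d^4)$.

## References

[1] F. Embacher and H. Narnhofer, *Strategies to measure a quantum state*, Ann. Phys. **311** (2004) 220.

[2] W. K. Wootters and B. D. Fields, *Optimal state-determination by mutually unbiased measurements*, Ann. Phys. **191** (1989) 363.

[3] C. Oh, Y. S. Teo and H. Jeong, *Efficient Bayesian credible-region certification for quantum-state tomography*, arXiv:1902.02602.

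[4] L. Knips, C. Schwemmer, N. Klein, J. Reuter, G. Tóth and H. Weinfurter, *How long does it take to obtain a physical density matrix?*, arXiv:1512.06866.

[5] T. L. Scholten and R. Blume-Kohout, *Behavior of the maximum likelihood in quantum state tomography*, arXiv:1609.04385.

[6] V. Spokoiny, *Bernstein–von Mises theorem for growing parameter dimension*, arXiv:1302.3430.

[7] M. J. Kasprzak, R. Giordano and T. Broderick, *How good is your Laplace approximation of the Bayesian posterior?*, arXiv:2209.14992.

[8] A. Katsevich, *Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound*, arXiv:2308.06899.

[9] A. Katsevich, *The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction*, arXiv:2306.07262.

[10] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Struct. Alg. **30** (2007) 307.

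[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[12] V. Chernozhukov, D. Chetverikov and K. Kato, *Detailed proof of Nazarov's inequality*, arXiv:1711.10696.

[13] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Section 4.4.

[15] R. D. Gill and S. Massar, *State estimation for large ensembles*, Phys. Rev. A **61** (2000) 042312.

[16] P. Delsarte, J. M. Goethals and J. J. Seidel, *Spherical codes and designs*, Geom. Dedicata **6** (1977) 363.

[17] S. T. Flammia and R. O'Donnell, *Quantum chi-squared tomography and mutual information testing*, Quantum **8** (2024) 1381.
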